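\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\one}{\mathbf 1}

\title{Asymptotically Optimal Randomized Allocation for Contextual Multi-Armed Bandits with Growing Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandits with covariates in which the reward delays may grow over time or be infinite. For convex nonparametric models and a class of power-law delays, we find the exact leading term of the optimal regret and a randomized strategy that attains it. The regret counts gaps above a fixed tolerance, which can be zero when the arms are separated. Delays of order $j^a$ in round $j$, with $a\ge1$, multiply the Lai--Robbins constant by $a^2$, although the usual information bound gives only $a$. For arbitrary delay distributions, we characterize the attainable regret rates and show that annealed $\epsilon$-greedy allocation with histograms attains all of them.
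\end{abstract}

\section{Introduction}

The asymptotic theory of multi-armed bandits developed in two steps. \citet{robbins} showed that a doctor who chooses between treatments sequentially can do as well in the long run as one who knows the best treatment. \citet{lairobbins} then found the exact cost of learning: the smallest regret of a reasonable rule over $n$ patients is asymptotically $C\log n$, with an explicit constant $C$.

The second step has been extended to structured models with finitely many decisions \citep{graveslai,magureanu,combes,dongma}, including linear models with finitely many covariate values \citep{hao}. For nonparametric bandits with covariates, \citet{yangzhu} proved strong consistency of an annealed $\epsilon$-greedy rule, and \citet{perchet} obtained minimax rates.

In a trial, however, many patients are treated before the outcome of an earlier one is known. \citet{joulani} showed that i.i.d.\ delays with finite mean add only a constant to the logarithmic regret bounds for stochastic bandits. \citet{vernade} gave lower bounds of Lai--Robbins type for i.i.d.\ delayed conversions. \citet{lancewicki} and \citet{wuwager} treated i.i.d.\ delays with arbitrary tails, up to constant factors. Delays that change over time have mostly been studied through worst-case bounds involving the total or the largest delay \citep{zimmert,liu}.

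\citet{aryayang} proposed a model in which every round has its own delay distribution, and the expected number of rewards seen by time $n$ may be as small as $n^\alpha\log^\beta n$. They proved strong consistency of the rule of \citet{yangzhu} in this model; see also \citet{aryayang2}. They left open the size of the regret, the best exploration probabilities, and adaptation to unknown delays. To our knowledge, no Lai--Robbins theory exists for this model, even without covariates.

In this work we develop such a theory. As an illustration, suppose that the $j$th reward is reported with probability $pj^{-b}$, after a log-normal delay with median $j^a$, where $a\geq1$. Theorems \ref{upper} and \ref{lower} show that the optimal regret is
\begin{equation}\label{headline}
\frac{a^2}{p}\,C\log n\quad\text{if } b=0,\qquad\qquad \frac{a^2(1-b)}{pb}\,C\,n^b\quad\text{if }0<b<1,
\end{equation}
where $C$ is the constant of the problem without delays. The optimal strategy need not know $a$ or $p$. Theorem \ref{rates} determines the attainable rates for every sequence of delay distributions.

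The square in \eqref{headline} has the following explanation. A decision at time $n$ rests on pulls made before time $n^{1/a}$, and this gives one factor $a$. But those pulls may reveal that two arms are nearly tied, and by then it is too late to collect more data. A rule must therefore exclude a near tie by time $n^{1/a}$, using pulls made before time $n^{1/a^2}$.

\section{Problem setup}

There are $\ell\ge2$ arms. The covariate space $\X$ is $[0,1]^d$ or a finite set; a single point gives the classical bandit. In round $j$ we see $X_j$ and pull an arm $I_j$. Write $Z_j=(I_j,X_j)\in\Z=\{1,\dots,\ell\}\times\X$. The reward $Y_j$ has mean $f(Z_j)$, where $f(i,x)=f_i(x)$. It is reported at time $t_j=j+d_j$, and $d_j\in[0,\infty]$ has distribution function $G_j$. Put
\[
A_n=\{j:t_j\le n\},\qquad F_j(n)=P(j\in A_n)=G_j(n-j).
\]
An allocation rule chooses $I_n$ from $X_n$, the earlier covariates and arms, the reports $(j,t_j,Y_j)$ with $j\in A_{n-1}$, and its own randomization. As in \citet{aryayang}, it is not given a horizon.

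\textbf{Assumption 1.} The rewards are normal with unit variance, or Bernoulli, or Poisson. Their means lie in a compact subinterval $\mathcal I$ of $\mathbb R$, $(0,1)$ or $(0,\infty)$, respectively.

\textbf{Assumption 2.} The function $f$ belongs to a known convex class $\F$ of continuous functions $\Z\to\mathcal I$ that is compact in the supremum norm $\|\cdot\|_\infty$.

\textbf{Assumption 3.} The covariates are i.i.d., with an unknown law $P_X$ that is at least $\underline c>0$ times the uniform law on $\X$. The delays are independent of each other and of the covariates, the randomization and the reward noise.

Assumptions 1--3 are in force throughout. Assumption 2 covers H\"older balls of any order, with or without additivity or monotonicity constraints, and bounded linear models.

The letters $K,c$ denote positive constants that may change from line to line and do not depend on time. Write the reward density as $e^{-\lambda(y,\mu)}$, and let $D(\mu,\nu)$ be the Kullback--Leibler divergence between the laws with means $\mu$ and $\nu$. We use the following properties of the three families on $\mathcal I$. The function $\lambda$ is convex in $\mu$. The divergence $D$ is Lipschitz, convex in $\nu$, and positive for $\mu\ne\nu$. Finally,
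\begin{equation}\label{family}
|\lambda(y,\mu)-\lambda(y,\nu)|\le K|\mu-\nu|(1+|y|),\qquad \E_\mu e^{s(Y-\mu)}\le e^{Ks^2}\quad(|s|\le1).
\end{equation}

Let $f^*(x)=\max_if_i(x)$ and $\Delta_f(i,x)=f^*(x)-f_i(x)$. For a tolerance $\tau\ge0$, the regret is
\[
L_n^\tau(f)=\E_f\sum_{j=1}^n\Delta_f(Z_j)\one\{\Delta_f(Z_j)>\tau\}.
\]
For $\tau=0$ this is the ordinary regret. For $\tau>0$ it is the lenient regret of \citet{merlis}, which ignores negligible differences between treatments. A positive tolerance allows us to treat mean functions that cross.

\begin{definition}
Let $0\le b<1$. A rule is uniformly good of order $b$ if $L_n^\gamma(f)=O(n^{b+\xi})$ for all $f\in\F$, $\gamma>0$ and $\xi>0$.
\end{definition}

For finite $\X$ and $b=0$ this is the requirement of \citet{lairobbins}. By Markov's inequality and the Borel--Cantelli lemma along $n=2^m$, a uniformly good rule satisfies $n^{-1}\sum_{j\le n}\Delta_f(Z_j)\to0$ almost surely. So it is strongly consistent in the sense of \citet{yangzhu} when $\E f^*(X_1)>0$.

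Given $f$ and $\tau$, let $W=\{z:\Delta_f(z)>\tau\}$ be the set of costly pulls. Define
\[
\Alt(f)=\{g\in\F:\ g=f\text{ off }W,\ \ g_i(x)>f^*(x)\text{ for some }(i,x)\in W\}.
\]
The analogue of the constant of \citet{graveslai} is
\begin{equation}\label{C}
C_\tau(f)=\inf\Big\{\int\Delta_f\,d\eta:\ \int D(f(z),g(z))\,d\eta(z)\ge1\text{ for all }g\in\Alt(f)\Big\},
\end{equation}
where $\eta$ ranges over finite measures on $\Z$.

\begin{definition}
The function $f$ is $\tau$-separated if $\Delta_f\ge\gamma_0$ on $W$ for some $\gamma_0>0$. For $\tau>0$ this always holds, and we take $\gamma_0=\tau$. A $\tau$-separated $f$ is $\tau$-regular if
\begin{enumerate}[(i)]
\item $\tau=0$, or $\{\Delta_f<\tau\}$ is dense in $\{\Delta_f\le\tau\}$;
\item the value \eqref{C} is unchanged when $>$ is replaced by $\geq$ in the definition of $\Alt(f)$.
\end{enumerate}
\end{definition}

For separated $f$, every alternative has $\|g-f\|_\infty\ge\gamma_0$. By equicontinuity a large multiple of the uniform measure is then feasible, so $C_\tau(f)<\infty$.

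Regularity excludes only boundary cases. Condition (i) can fail only when $\tau$ is one of the countably many locally minimal values of $\Delta_f$. For (ii), let $\F$ be a ball of radius $L$ in some norm. If $g$ is an alternative in the weak sense, then $g+\xi(g-f)$ is a strict alternative in any larger ball, for small $\xi>0$. Hence (ii) holds wherever the monotone map $L\mapsto C_\tau(f)$ is continuous, and so for all but countably many radii.

The proofs reveal the data in two orders. In \emph{allocation order}, $\mathcal K_j$ is generated by the covariates, randomizations, rewards and delays of rounds $1,\dots,j$. In \emph{arrival order}, $\mathcal G_n$ is generated by all covariates, randomizations and delays, together with the $Y_j$, $j\in A_n$. The pairs $Z_1,\dots,Z_n$ are $\mathcal G_{n-1}$-measurable. Given $\mathcal G_{n-1}$, the rewards with $j\in A_n\setminus A_{n-1}$ are independent draws from the reward family with means $f(Z_j)$. Thus likelihood ratios on $\mathcal G_n$ are products over $A_n$. Note also that $Z_j$ is independent of $d_j$.

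\section{The proposed strategy}\label{strategy}

The strategy forms a pilot estimate, collects the cheapest data that would confirm it, and applies a likelihood ratio test. This scheme is taken from \citet{agrawal}, \citet{graveslai}, \citet{lattimore} and \citet{dongma}. Here the test must be passed well before the decisions that depend on it. When it fails, exploration increases only by a slowly growing factor, since the response takes a long time to arrive.

The inputs are $\F$, $\tau$, and a sequence $p_j=j^{-b+o(1)}$ in $(0,1]$ with $0\le b<1$. This sequence gives the order of the probability that reward $j$ is ever reported. If that probability stays away from zero, take $p_j=1$. Put
\[
r_j=\frac1{jp_j},\qquad \Psi(n)=\sum_{j=1}^nr_j=n^{b+o(1)}.
\]

A histogram divides $\X$ into $M$ congruent cubes, or into its points if $\X$ is finite. A \emph{cell} is a set $\{i\}\times B$, where $B$ is a cube. On each cell, the histogram estimate $\hat f_n$ is the average of the rewards from that cell reported by time $n$, or $0$ if there are none.

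Let $\delta_k=k^{-3}$. Choose partitions $\mathcal P_k$ with $M_1\le M_2\le\cdots$ cubes, such that every $g\in\F$ varies by at most $\delta_k$ on each cell of $\mathcal P_k$. Choose finite $\delta_k$-nets $\mathcal N_k\subset\F$. Then choose integers $1=n_0<n_1<\cdots$ with
\begin{equation}\label{stages}
\log n_k\ge\max\big\{k\log n_{k-1},\ ((k+1)M_{k+3}|\mathcal N_k|)^{20}\big\},\qquad \sup_{n>n_k}2\ell k^3M_{k+1}r_n\le1.
\end{equation}
Stage $k$ consists of the rounds $n_k<n\le n_{k+1}$. Set $\tau_k=(1-1/k)\tau$ if $\tau>0$, and $\tau_k=1/k$ if $\tau=0$.

\begin{enumerate}[\text{Step} 1.]
\item \textbf{Initialize.} Pull arms uniformly at random in rounds $n\le n_2$.

\item \textbf{Form a pilot estimate.} For each $k\ge2$, do the following at time $n_{k-1}$, one stage ahead. Let $\tilde f_k\in\mathcal N_k$ be nearest in supremum norm to the histogram estimate on $\mathcal P_k$. For $B\in\mathcal P_k$, let $\hat P_k(B)$ be the larger of $1/(kM_k)$ and the fraction of covariates that have fallen in $B$. Put
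\[
S_k=\{z:\Delta_{\tilde f_k}(z)\le\tau_k\},\qquad \Alt_k=\{g\in\F:\Delta_g(z)=0\text{ for some }z\notin S_k\}.
\]

\item \textbf{Choose a design.} Let the measure $\eta_k$ minimize $\int_{S_k^c}\Delta_{\tilde f_k}\,d\eta$, to within $1/k$, subject to
\begin{equation}\label{program}
\eta(\Z)\le k,\qquad \int D(\tilde f_k,g)\,d\eta\ge1\quad\text{for all }g\in\Alt_k.
\end{equation}
If no measure is feasible, take $\eta_k=0$.

\item \textbf{Estimate the effect of the delays.} In round $n$ of stage $k$, compute
\[
\hat\alpha_n=\frac{\log|A_{n-1}|}{\log n},\qquad \hat\rho_n=\frac{\sum_{j\in A_{n-1}}r_j}{\log n},\qquad \kappa_n=\min\Big\{k,\frac{(1-b)^2}{\hat\alpha_n\hat\rho_n}\Big\}.
\]
Take $\kappa_n=1$ if $|A_{n-1}|\le1$ or $n\le n_2$.

\item \textbf{Test the pilot.} Let $A_n'=\{j\in A_{n-1}:j>n_{k-1}\}$, and let $\chi_j$ indicate that round $j$ was a check pull (Step 7). Put
\[
T_n=\sum_{j\in A_n'}\kappa_jr_j,\qquad \Lambda_n(g)=\sum_{j\in A_n'}\chi_j\big[\lambda(Y_j,g(Z_j))-\lambda(Y_j,\tilde f_k(Z_j))\big].
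\]
There is an \emph{alarm} in round $n$ if $\Lambda_n(g)<(1-1/k)T_n$ for some $g\in\Alt_k$.

\item \textbf{Estimate the best arm.} Let $B\in\mathcal P_k$ contain $X_n$. Among the arms with at least $k\log n$ reported rewards in $B$, let $\hat i_n$ have the largest histogram estimate. If there is no such arm, take $\hat i_n=1$.

\item \textbf{Select and pull.} Choose one of the following mutually exclusive actions.
\begin{enumerate}[(a)]
\item A \emph{check pull} of arm $i$, with probability $\kappa_nr_n\,\eta_k(\{i\}\times B)/\hat P_k(B)$.
\item An \emph{exploration pull} of arm $i$. Its probability is $k^2M_{k+1}r_n$ if there is an alarm or if $(i,X_n)\in S_k$, and $r_n/k$ otherwise.
\item A \emph{greedy pull} of $\hat i_n$, with the remaining probability.
\end{enumerate}
\end{enumerate}

Steps 4--7 are repeated in every round $n>n_2$. The probabilities in (a) and (b) sum to at most $2\ell k^3M_{k+1}r_n\le1$. By \eqref{stages}, we also have $k^3M_{k+1}\le\log n$ in stage $k$.

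\subsection{Regret of the proposed strategy}

\textbf{Assumption 4.} There are unknown constants $a\ge1$ and $\rho>0$ such that
\begin{enumerate}[(a)]
\item $F_j(n)\le Kp_j$ for all $j,n$, and $\liminf_n\min_{j\le n^u}F_j(n)/p_j>0$ for every $0<u<1/a$;
\item $\sum_jr_jF_j(n)\sim\rho\log n$;
\item $\sum_{j>n^u}F_j(n)=O(\log n)$ for every $u>1/a$.
\end{enumerate}

Thus at time $n$ we have heard from rounds up to about $n^{1/a}$. Part (c) is automatic when $a=1$. Parts (a) and (c) give
\begin{equation}\label{clock}
\sum_{j=1}^nG_j(n-j)=n^{\alpha+o(1)},\qquad \alpha=\frac{1-b}a,
\end{equation}
so $\alpha$ is the exponent in Assumption 6 of \citet{aryayang}. Define
\[
\kappa=\frac{a(1-b)}\rho=\frac{(1-b)^2}{\alpha\rho}.
\]

\begin{theorem}\label{upper}
Under Assumptions 1--4, the proposed strategy is uniformly good of order $b$. For every $\tau$-regular $f\in\F$,
\[
\limsup_{n\to\infty}\frac{L_n^\tau(f)}{\Psi(n)}\le\kappa\,C_\tau(f).
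\]
\end{theorem}

The proof is in Appendix \ref{upperproof}.

\subsection{Optimality of the proposed strategy}

For the lower bound we also assume that earlier patients are at least as likely to have reported as later ones.

\textbf{Assumption 5.} For each $n$, $F_j(n)$ is nonincreasing in $j$.

\begin{theorem}\label{lower}
Under Assumptions 1--5, every rule that is uniformly good of order $b$ satisfies
\[
\limsup_{n\to\infty}\frac{L_n^\tau(f)}{\Psi(n)}\ge\kappa\,C_\tau(f)
\]
for every $\tau$-separated $f\in\F$. This holds even if the rule knows $P_X$ and all the $G_j$.
\end{theorem}

The classical proof compares $f$ with one alternative $g$, and loses a factor $a$. We instead compare two nearly equal functions on opposite sides of a tie, and use $f$ to make the rule explore too little. Comparing two hypotheses with a third measure is standard in the theory of error exponents. Here the third measure changes with the arrival time of the rewards.

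\begin{lemma}\label{tie}
Let $f$ be $\tau$-separated, $g\in\Alt(f)$ and $\xi>0$. There are $f_-,f_+\in\F$ and constants $\gamma,K_\xi>0$ such that $\Delta_{f_-}>\gamma$ on $W$ and the following holds for every rule and all integers $0\le s\le n$, $n\geq1$. Let $Q$ be the law under which $Y_j$ has mean $f(Z_j)$ if $t_j\le s$, and mean $f_-(Z_j)$ otherwise. Let $N_n=|\{j\in A_n:Z_j\in W\}|$. Then
\begin{equation}\label{tiebound}
K_\xi\frac{L_n^\gamma(f_-)+L_n^\gamma(f_+)+1}{n}\ge\exp\Big(-\E_f\sum_{j\in A_s}D(f(Z_j),g(Z_j))-\xi\,\E_QN_n\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_0$ be the infimum of those $\theta\ge0$ for which $\theta(g-f)>\Delta_f$ somewhere. Since $g=f$ off $W$ and $\Delta_f\ge\gamma_0$ on $W$, we have $\theta_0>0$. Since $g\in\Alt(f)$, we have $\theta_0<1$. Also $\theta_0(g-f)\le\Delta_f$ everywhere. Take $0<\theta_-<\theta_0<\theta_+<1$, and put $f_\pm=f+\theta_\pm(g-f)$. These functions lie in $\F$ by convexity. Write $P_\pm$ for the corresponding laws.

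We have $f_-^*=f^*$ and $\Delta_{f_-}\ge(1-\theta_-/\theta_0)\Delta_f$. On the other hand, $f_+^*>f^*$ somewhere. So for small $\gamma>0$ we have $\Delta_{f_-}>\gamma$ on $W$, and the open set $V=\{f_+^*>f^*+\gamma\}$ has probability $v=P_X(V)>0$. As $f_+=f$ off $W$, every pull with $X_j\in V$ and $Z_j\notin W$ has $\Delta_{f_+}(Z_j)>\gamma$.

Let $\mathcal E$ be the event that at least $vn/4$ of the first $n$ pulls lie in $W$. Markov's inequality gives $P_-(\mathcal E)\le4L_n^\gamma(f_-)/(\gamma vn)$. By Lemma \ref{bernoulli}, at least $vn/2$ of the first $n$ covariates lie in $V$, except with probability $e^{-vn/8}$. Hence $P_+(\mathcal E^c)\le4L_n^\gamma(f_+)/(\gamma vn)+e^{-vn/8}$. So the left side of \eqref{tiebound} is at least $P_-(\mathcal E)+P_+(\mathcal E^c)$ for a suitable $K_\xi$.

Restrict all measures to $\mathcal G_n$, where they are equivalent. By Jensen's inequality,
\[
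P_-(\mathcal E)+P_+(\mathcal E^c)\ge\E_Q\min\Big\{\frac{dP_-}{dQ},\frac{dP_+}{dQ}\Big\}\ge\exp\Big(-\E_Q\log\frac{dQ}{dP_-}-\E_Q\Big|\log\frac{dP_+}{dP_-}\Big|\Big).
\]
Only rewards with $t_j\le s$ enter $dQ/dP_-$, and $Q=P_f$ on $\mathcal G_s$. The first expectation is therefore $\E_f\sum_{j\in A_s}D(f(Z_j),f_-(Z_j))$, and $D(f,f_-)\le D(f,g)$ by convexity. By \eqref{family}, the second is at most
\[
K(\theta_+-\theta_-)\,\E_Q\sum_{j\in A_n}\one\{Z_j\in W\}(1+|Y_j|)\le K'(\theta_+-\theta_-)\,\E_QN_n,
\]
where $K'$ depends only on $\mathcal I$ and the reward family. Choose $\theta_+-\theta_-\le\xi/K'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Suppose that the upper limit is less than a finite number $H$. Let $x_j$ be the contribution of round $j$ to $L_n^\tau(f)$. Then $\sum_{j\le m}x_j\le H\Psi(m)+K$ for all $m$. Summation by parts and Assumptions 5 and 4(b) give
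\begin{equation}\label{abel}
\sum_jx_jF_j(s)\le H\sum_jr_jF_j(s)+K=(H\rho+o(1))\log s.
\end{equation}
Define measures on $\Z$ by
\[
\nu_s(\cdot)=\frac1{\log s}\sum_jF_j(s)\,P_f(Z_j\in\cdot\cap W).
\]
Then $\int\Delta_f\,d\nu_s\le H\rho+o(1)$. The total masses are bounded, because $\Delta_f\ge\gamma_0$ on $W$. Since $\Z$ is compact, a subsequence converges weakly to some $\nu$ with $\int\Delta_f\,d\nu\le H\rho$.

Fix $g\in\Alt(f)$ and $\xi>0$. Take $u\in(1/a,1]$ if $a>1$, and $u=1$ if $a=1$. Apply Lemma \ref{tie} with $n=\lfloor s^{1/u}\rfloor$, so that $n^u\le s\le n$. The first $s$ pulls and the delays have the same joint law under $Q$ and $P_f$. Therefore, by \eqref{abel} at time $n$ and Assumption 4(c),
\[
\E_QN_n\le\frac1{\gamma_0}\sum_{j\le s}x_jF_j(n)+\sum_{j>s}F_j(n)\le K\log n,
\]
where $K$ does not depend on $\xi$. This bound holds however the rule behaves after time $s$.

The rule is uniformly good, so the left side of \eqref{tiebound} is at most $n^{b-1+o(1)}$. Taking logarithms,
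\[
(1-b-o(1))\log n\le(\log s)\int D(f,g)\,d\nu_s+K\xi\log n.
\]
Let $s\to\infty$ along the subsequence, then $\xi\to0$, and then $u\to1/a$. We obtain $\int D(f,g)\,d\nu\ge a(1-b)$. Since $g$ was arbitrary, $\nu/(a(1-b))$ is feasible in \eqref{C}. Hence $C_\tau(f)\le H\rho/(a(1-b))=H/\kappa$.
\end{proof}

For separated $f$, we have $C_\tau(f)>0$ whenever $\Alt(f)$ is nonempty. In that case Theorem \ref{lower} also shows that no rule is uniformly good of an order smaller than $b$.

\section{The histogram method under arbitrary delays}

We now drop Assumptions 4 and 5 and return to the rule of \citet{aryayang}. It has deterministic exploration probabilities $\pi_n\in[0,1/\ell]$ and deterministic partitions. In round $n+1$ it pulls an arm maximizing $\hat f_n(\cdot,X_{n+1})$ with probability $1-(\ell-1)\pi_{n+1}$, and each other arm with probability $\pi_{n+1}$. We omit the forced initialization and do not require $\pi_n$ to decrease. Call this the \emph{histogram rule}.

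\subsection{Attainable rates of regret}

\begin{theorem}\label{rates}
Let the $G_j$ be arbitrary, and suppose that $\Alt(f)\ne\emptyset$ for some $f\in\F$ and some $\tau>0$. Let $\Phi$ be positive and nondecreasing, with $\Phi(n)\to\infty$ and $\Phi(n)/n\to0$. The following are equivalent.
\begin{enumerate}[(i)]
\item Some rule has $L_n^\gamma(f)=o(\Phi(n))$ for all $f\in\F$ and $\gamma>0$.
\item There are $\pi_j\in[0,1/\ell]$ such that
\[
\sum_{j=1}^n\pi_j=o(\Phi(n))\qquad\text{and}\qquad\frac{\sum_{j=1}^n\pi_jG_j(n-j)}{\log(n/\Phi(n))}\to\infty.
\]
\item Some histogram rule has the property in (i).
\end{enumerate}
If Assumption 5 holds and $\Phi(n)=\sum_{j\le n}\phi_j$ with $\phi_j\in[0,1]$, they are also equivalent to
\begin{equation}\label{criterion}
\frac{\sum_{j=1}^n\phi_jG_j(n-j)}{\log(n/\Phi(n))}\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Write $l_n=\log(n/\Phi(n))$, so that $l_n\to\infty$. Clearly (iii) implies (i).

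Assume (i). Apply Lemma \ref{tie} with $s=0$ and $\xi=1/m$, and put $x_j^{(m)}=P_{f_-}(Z_j\in W)$. Since $\Delta_{f_-}>\gamma$ on $W$, we have $\sum_{j\le n}x_j^{(m)}=o(\Phi(n))$. For large $n$ the left side of \eqref{tiebound} is at most $e^{-l_n}$. Hence
\[
\liminf_{n\to\infty}\frac1{l_n}\sum_jx_j^{(m)}F_j(n)\ge m.
\]
Both properties survive when finitely many terms are set to zero. So we may assume that $\sum_{j\le n}x_j^{(m)}\le2^{-m}\Phi(n)$ for all $n$. Then $\pi_j=\ell^{-1}\sup_mx_j^{(m)}$ satisfies (ii); the first condition follows by dominated convergence in $m$.

Assume (ii), and let $v_n=\sum_j\pi_jF_j(n)$. At time $n$ use $M(n)$ cubes whose diameters tend to zero so slowly that $M(n)\le\min\{(v_n/l_n)^{1/2},e^{l_n}\}$ for large $n$. By Lemma \ref{histogram}(b), for large $n$,
\[
P(\|\hat f_n-f\|_\infty>\gamma/2)\le3\ell M(n)e^{-cv_n/M(n)}\le(\Phi(n)/n)^3.
\]
Outside this event the greedy arm has gap at most $\gamma$. Thus
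\[
L_n^\gamma(f)\le K+K\sum_{j\le n}\pi_j+K\sum_{j\le n}\min\{1,\Phi(j)/j\}^3.
\]
The last sum is $o(\Phi(n))$, because $\Phi(j)/j\to0$ and $\sum_{j\ge1}\min\{1,\Phi(n)/j\}^2\le2\Phi(n)$. This proves (iii).

Under Assumption 5, (ii) and summation by parts give $\sum_j\pi_jF_j(n)\le\sum_j\phi_jF_j(n)+K$, and \eqref{criterion} follows. Conversely, assume \eqref{criterion}. Let $\omega_n\ge1$ increase to infinity and be eventually at most the ratio in \eqref{criterion}. Then $\pi_j=\phi_j/(\ell\sqrt{\omega_j})$ satisfies (ii).
\end{proof}

\subsection{Effects of reward delay distributions}

The following cases show that the expected number of reported rewards does not determine the regret. Assumption 5 holds in each of them.

\begin{enumerate}
\item \emph{Identically distributed delays.} Let $P(d_j<\infty)=p>0$, with no condition on the tail. Assumption 4 holds with $p_j=1$, $a=1$ and $\rho=p$. The optimal regret is $p^{-1}C_\tau(f)\log n$, and the strategy attains it with no knowledge of the delay distribution.

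\item \emph{Growing delays and loss to follow-up.} Let $d_j=j^a\zeta_j$ with probability $pj^{-b}$, and $d_j=\infty$ otherwise, where $a\ge1$ and the $\zeta_j\geq0$ are finite and i.i.d. If $a>1$, suppose that $\zeta_j$ has all negative moments, as log-normal, inverse Gaussian and Pareto variables do.

For $u<1/a$, $P(j+j^a\zeta_j\le n)\to1$ uniformly in $j\le n^u$. For $a>1$ and $u>1/a$, we have $\sum_{j>n^u}F_j(n)\le nP(\zeta_1\le n^{1-au})\to0$. So Assumption 4 holds with $p_j=j^{-b}$ and $\rho=p/a$, which gives \eqref{headline}. For example, $(a,b)=(2,0)$ and $(a,b)=(1,1/2)$ both deliver of the order of $\sqrt n$ rewards by time $n$. With $p=1$, their optimal regrets are $4C_\tau(f)\log n$ and $C_\tau(f)\sqrt n$.

\item \emph{A small fraction of prompt outcomes.} Let $d_j=0$ with probability $w$, and $d_j=j^{a_0}$ otherwise, where $a_0>1$. For $w=0$ we have $\kappa=a_0^2$. For every $w>0$ we have $a=1$ and $\rho=w+(1-w)/a_0$, so $\kappa<a_0$. An arbitrarily small fraction of prompt outcomes thus divides the optimal regret by more than $a_0$. These outcomes let the rule resolve a near tie after discovering it.

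\item \emph{Extremely large delays.} Suppose that of the order of $\log^\beta n$ rewards arrive by time $n$, with $\beta>1$. This is the slowest case in Assumption 6 of \citet{aryayang}. If $t_j=\max\{j,\exp(j^{1/\beta})\}$, then \eqref{criterion} shows that regret $o(n^c)$, $0<c<1$, is attainable exactly when $c>1/\beta$. Suppose instead that reward $j$ is reported at once, with a decreasing probability asymptotic to $j^{-1}\log^{\beta-1}j$, and is otherwise lost. Then regret $o(n/\log^cn)$, $c>0$, is attainable exactly when $c<\beta$.
\end{enumerate}

\section{Two examples of the constant}

First let $\X$ be finite, let $\F$ contain all functions $\Z\to\mathcal I$, and suppose that $f^*<\max\mathcal I$. The constraints in \eqref{C} separate over the points of $W$. So $f$ is $0$-regular, and
\[
C_0(f)=\sum_{(i,x)\in W}\frac{f^*(x)-f_i(x)}{D(f_i(x),f^*(x))}.
\]
Without covariates this is the constant of \citet{lairobbins}.

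Next take normal rewards, two arms and $\X=[0,1]$. Let $f_1=\Delta$ and $f_2=0$, and let $\F$ contain all pairs of $L$-Lipschitz functions with values in $[-2\Delta,2\Delta]$, where $L\le\Delta$. With or without ties, the constraints on the design for arm 2 reduce to
\[
\int(\Delta-L|x-y|)^2\,d\eta(x)\ge2\qquad\text{for all }y\in[0,1].
\]
Put $m=\Delta-L/2$. Take the measure with mass $m$ at each endpoint and density $L$ in between, and multiply it by $3/(\Delta^3+2m^3)$. Direct integration shows that it satisfies every constraint with equality. The kernel is symmetric, so by Fubini's theorem no feasible measure has smaller mass. Hence $f$ is $0$-regular, and
\[
C_0(f)=\frac{6\Delta^2}{\Delta^3+2(\Delta-L/2)^3}.
\]

\section{Conclusion}

We have determined the attainable regret rates for arbitrary sequences of delay distributions, and the exact leading term for the power-law delays of Assumptions 4 and 5. Superlinear delays multiply the optimal regret, and their exponent enters twice.

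The results are asymptotic, and the stages in \eqref{stages} are too long for practical use. For crossing mean functions they concern a fixed positive tolerance, and not the ordinary regret. Assumption 4(c) excludes exponential delays whose means grow like $j^a$ with $a>1$, because these produce many unusually early reports. Theorem \ref{rates} covers such delays, but we have not found their exact constant. Delays that depend on the arm or on the outcome are also left for future work.

\appendix
\section{Appendix}

\subsection{Proof of the regret bound for the proposed strategy}\label{upperproof}

Throughout, $k$ is the stage of round $n$, and $n$ is large; note that $k\to\infty$ with $n$. For each fixed $u>0$, \eqref{stages} gives $n^u>n_{k-1}$ for large $n$. We say that a sequence of events is \emph{overwhelmingly likely} if it fails with probability $O(n^{-m})$ for every $m$.

\begin{lemma}\label{delays}
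For every $\xi>0$, it is overwhelmingly likely that $|\kappa_n-\kappa|\le\xi$ and $T_n\ge(a(1-b)-\xi)\log n$.
\end{lemma}

\begin{proof}
By \eqref{clock} and Chernoff's inequality, it is overwhelmingly likely that $|A_{n-1}|$ is within a factor 2 of its mean $n^{\alpha+o(1)}$. For a nonrandom set $J$ of rounds, put $\Sigma_J=\sum_{j\in J}r_j(\one\{j\in A_{n-1}\}-F_j(n-1))$. For each fixed real $s$, Assumption 4(a) gives
\[
\log\E e^{s\Sigma_J}\le\sum_jF_j(n-1)(e^{sr_j}-1-sr_j)\le K_s\sum_{j\ge1}p_jr_j^2=K_s\sum_{j\ge1}\frac{r_j}j<\infty.
\]
Since $s$ is arbitrary, $|\Sigma_J|\le\xi'\log n$ is overwhelmingly likely for every $\xi'>0$. With Assumption 4(b), this proves the claim about $\kappa_n$.

Now take $J=(n^u,n)$ for a small $u>0$. Assumptions 4(a) and 4(b) give
\[
\sum_{j\in J}r_jF_j(n-1)\ge(\rho-Ku-o(1))\log n.
\]
By a union bound, it is overwhelmingly likely that $\kappa_j\ge\kappa-\xi'$ for all $j\in J$. Also $J\cap A_{n-1}\subset A_n'$. Since $\kappa\rho=a(1-b)$, the bound on $T_n$ follows by taking $u$ and $\xi'$ small.
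\end{proof}

The next lemma does not require the pilot to be accurate.

\begin{lemma}\label{greedy}
For every $f\in\F$ and $0<\gamma\le1$, $P_f(\Delta_f(\hat i_n,X_n)>4\gamma)=o(r_n)$.
\end{lemma}

\begin{proof}
Call stage $m$ \emph{misled} if, for some $x$, every $(i,x)\in S_m$ has $\Delta_f(i,x)>\gamma$. Call a round \emph{safe} if it has an alarm or its stage is not misled. Whether round $j$ is safe is determined by $\mathcal K_{j-1}$.

Choose $\theta\in(0,1)$ so that $(1-\theta)$ times the diameter of $\F$ is at most $\gamma/2$. Choose $\theta/a<u<u'<1/a$, and let $J$ be the set of rounds in $[n^u,n^{u'}]$. These rounds lie in stages $k-1$ and $k$. We first show that they are all safe, except with probability $o(r_n)$.

Suppose that round $j\in J$, in stage $m$, is not safe. Put $g=\theta f+(1-\theta)\tilde f_m\in\F$. Then $|\Delta_g-\Delta_f|\le\gamma$. At the point $x$ where stage $m$ is misled, a $g$-optimal arm has $\Delta_f\le\gamma$ and so lies outside $S_m$. Thus $g\in\Alt_m$. There is no alarm, $\Lambda_j$ is convex, and $\Lambda_j(\tilde f_m)=0$. Therefore
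\[
(1-1/m)T_j\le\Lambda_j(g)\le\theta\Lambda_j(f).
\]
Since $au>\theta$, Lemma \ref{delays} gives $c_1>0$ such that it is overwhelmingly likely that
\[
(1-1/m)T_j/\theta\ge(1-b+c_1)\log n\qquad\text{for all }j\in J.
\]
For fixed $m$, the numbers $e^{\Lambda_j(f)}$, with $j$ in stage $m$, are values of the process
\[
\prod_{l\in A_t,\ l>n_{m-1}}\exp\big(\chi_l[\lambda(Y_l,f(Z_l))-\lambda(Y_l,\tilde f_m(Z_l))]\big),\qquad t\ge n_{m-1}.
\]
Under $P_f$ this is a likelihood ratio martingale for $(\mathcal G_t)$, starting at 1. By the maximal inequality, it reaches $n^{1-b+c_1}$ with probability at most $n^{b-1-c_1}=o(r_n)$. There are two values of $m$, so the claim follows.

Next fix $B\in\mathcal P_k$. For a safe round $j\in J$, let $\xi_j$ indicate that $X_j\in B$, $\Delta_f(Z_j)\le\gamma$ and $j\in A_{n-1}$. For an unsafe round put $\xi_j=1$. In a safe round, at every covariate, some arm with gap at most $\gamma$ is pulled with probability at least $(k-1)^2M_kr_j$. By Assumptions 3 and 4(a), in such a round,
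\[
P(\xi_j=1\mid\mathcal K_{j-1})\ge\underline c\,(k-1)^2r_jF_j(n-1)\ge ck^2/j.
\]
The last bound is trivial for unsafe rounds. These bounds sum over $J$ to at least $c'k^2\log n$. By Lemma \ref{bernoulli} and $M_k\le\log n$, it is overwhelmingly likely that $\sum_{j\in J}\xi_j\ge\ell k\log n$ for every cube.

If this happens and all rounds in $J$ are safe, then each cube $B$ has an arm that is eligible in Step 6 and has gap at most $\gamma$ somewhere in $B$. Its gap is then at most $\gamma+2\delta_k$ throughout $B$. By Lemma \ref{histogram}(a), the estimates on all eligible cells are within $\gamma+\delta_k$ of $f$, except with probability $2\ell M_kn^{-c\gamma^2k}=o(r_n)$. The gap of $\hat i_n$ is then at most $3\gamma+4\delta_k\le4\gamma$.
\end{proof}

Let $\Omega_k$ be the event that
\[
\|\tilde f_k-f\|_\infty\le5\delta_k\qquad\text{and}\qquad|P_X(B)/\hat P_k(B)-1|\le\delta_k\ \text{ for all }B\in\mathcal P_k.
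\]
The first inequality holds if the histogram in Step 2 is within $2\delta_k$ of $f$. In rounds $n_2<j\le n_{k-1}$, every arm has probability at least $r_j/k$. So Lemma \ref{histogram}(b) applies with $v\ge c(\log n_{k-1})/k$. For the second inequality use Hoeffding's inequality and $P_X(B)\ge\underline c/M_k$; the truncation at $1/(kM_k)$ does not affect an accurate frequency when $k$ is large. We obtain
\[
P(\Omega_k^c)\le KM_k\exp\Big(-\frac{c\log n_{k-1}}{k^7M_k^2}\Big)\le KM_ke^{-ckM_{k+2}},
\]
using \eqref{stages}. Consequently,
\begin{equation}\label{pilot}
k^3M_{k+1}\,P(\Omega_{k-1}^c\cup\Omega_k^c)\to0.
\end{equation}

\begin{lemma}\label{design}
Let $f$ be $\tau$-regular and $\xi>0$. For all $k$ beyond a nonrandom index, the following hold on $\Omega_k$.
\begin{enumerate}[(a)]
\item Every cell of $\mathcal P_k$ that meets $S_k$ is disjoint from $W$. If $\Omega_{k-1}$ also holds, then $\Alt_k\subset\Alt_{k-1}$.
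\item The program \eqref{program} is feasible, and $\int_{S_k^c}\Delta_{\tilde f_k}\,d\eta_k\le C_\tau(f)+\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Omega_k$ we have $|\Delta_{\tilde f_k}-\Delta_f|\le10\delta_k$, and $\Delta_f$ varies by at most $2\delta_k$ on a cell. So $\Delta_f\le\tau_k+12\delta_k<\gamma_0$ on every cell that meets $S_k$. If $\tau=0$, then $S_k=W^c$ on $\Omega_k$ for large $k$. If $\tau>0$, then $\tau_k-\tau_{k-1}=\tau/(k(k-1))>20\delta_{k-1}$ for large $k$. In both cases $S_{k-1}\subset S_k$ on $\Omega_{k-1}\cap\Omega_k$, which proves (a).

For (b), note that $\Delta_f\ge\gamma_0/2$ off $S_k$ when $k$ is large. Hence $\Alt_k$ is contained in the fixed compact set
\[
\mathcal C=\{g\in\F:\Delta_g(z)=0\text{ for some }z\text{ with }\Delta_f(z)\ge\gamma_0/2\}.
\]
By regularity (ii), and after a slight rescaling, there is a finite measure $\eta$ such that $\int\Delta_f\,d\eta<C_\tau(f)+\xi/2$ and $\int D(f,g)\,d\eta>1$ for every alternative $g$, ties included. By regularity (i), there is a sequence $z_1,z_2,\dots$ that is dense in $W^c$, with $\Delta_f(z_l)<\tau$ if $\tau>0$. Let $\eta^{(m)}$ be $\eta$ plus a mass $m$ at each of $z_1,\dots,z_m$.

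Let $g\in\mathcal C$. If $g\ne f$ somewhere on $W^c$, then $\int D(f,g)\,d\eta^{(m)}\to\infty$. Otherwise, the point $z=(i,x)$ in the definition of $\mathcal C$ satisfies $g(z)\ge f^*(x)>f(z)$. Then $z\in W$, and $g$ is an alternative in the weak sense. Thus the increasing open sets $\{g:\int D(f,g)\,d\eta^{(m)}>1\}$ cover $\mathcal C$. By compactness, for one fixed $m$ the integral has a minimum over $\mathcal C$ that exceeds 1.

For large $k$, this $\eta^{(m)}$ satisfies \eqref{program}, and $z_1,\dots,z_m\in S_k$. Its cost in Step 3 is at most $\int\Delta_{\tilde f_k}\,d\eta\le\int\Delta_f\,d\eta+K\delta_k$. This proves (b).
\end{proof}

Let $\eta_k'$ be the measure that equals $\eta_k(\{i\}\times B)P_X/\hat P_k(B)$ on each cell $\{i\}\times B$. Given the past, a check pull in round $n$ has sub-probability law $\kappa_nr_n\eta_k'$. On $\Omega_k$, the $\eta_k'$-mass of each cell is within a factor $1\pm\delta_k$ of its $\eta_k$-mass.

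\begin{lemma}\label{alarm}
If $f$ is $\tau$-regular, then $k^2M_{k+1}P_f(\text{alarm in round }n)\to0$.
\end{lemma}

\begin{proof}
For a nonrandom function $\varphi$ with $|\varphi(z,y)|\le K(1+|y|)$, put $\bar\varphi(z)=\E_{f(z)}\varphi(z,Y)$ and
\[
\Sigma(\varphi)=\sum_{j\in A_n'}\chi_j\varphi(Z_j,Y_j),\qquad\bar\Sigma(\varphi)=\sum_{j\in A_n'}\kappa_jr_j\int\bar\varphi\,d\eta'_{m(j)},
\]
where $m(j)\in\{k-1,k\}$ is the stage of round $j$. Condition on all the delays. Then $\Sigma(\varphi)-\bar\Sigma(\varphi)$ is a sum of martingale differences in allocation order, with conditional variances at most $Kk^3M_kr_j$. By Assumption 4(b), its unconditional second moment is at most $Kk^3M_k\log n$.

Apply Chebyshev's inequality to $\varphi_0=1+|y|$ and to $\varphi_g=\lambda(y,g(z))-\lambda(y,f(z))$ for all $g\in\mathcal N_k$. We find that $|\Sigma-\bar\Sigma|\le\delta_k\log n$ for all these functions, except with probability
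\[
Kk^9M_k|\mathcal N_k|/\log n=o\big(1/(k^2M_{k+1})\big).
\]
By \eqref{pilot} and Lemma \ref{delays}, we may also assume that $\Omega_{k-1}\cap\Omega_k$ holds and that $\log n\le KT_n$. We show that there is then no alarm.

Let $g\in\Alt_k$, and take $g'\in\mathcal N_k$ within $\delta_k$ of $g$. By Lemma \ref{design}, $\int D(\tilde f_m,g)\,d\eta_m\ge1$ for both $m=k-1$ and $m=k$. We replace $\tilde f_m$ by $f$ and $g$ by $g'$, and then replace $\eta_m$ by $\eta_m'$. Since $D$ is bounded and Lipschitz and $\eta_m(\Z)\le k$, this changes the integral by at most $Kk\delta_k$. Thus
\[
\int\bar\varphi_{g'}\,d\eta_m'=\int D(f,g')\,d\eta_m'\ge1-K/k^2.
\]
It follows that $\Sigma(\varphi_{g'})\ge(1-K/k^2)T_n$. Since $\eta_m'(\Z)\le2k$, we also have $\Sigma(\varphi_0)\le KkT_n$. By \eqref{family},
\[
\Lambda_n(g)\ge\Sigma(\varphi_{g'})-K\delta_k\Sigma(\varphi_0)\ge(1-K/k^2)T_n\ge(1-1/k)T_n
\]
for large $k$, uniformly in $g\in\Alt_k$.
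\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
A pull is not greedy with probability at most $2\ell r_n\log n$. With Lemma \ref{greedy}, this gives $L_n^\gamma(f)=O(\Psi(n)\log n)$ for all $f\in\F$ and $\gamma>0$. So the strategy is uniformly good of order $b$.

Now let $f$ be $\tau$-regular. We bound the contribution of round $n$ to $L^\tau_n(f)$.

Greedy pulls contribute $o(r_n)$, by Lemma \ref{greedy} with $4\gamma<\gamma_0$. On $\Omega_k^c$, the other pulls contribute $o(r_n)$, by \eqref{pilot}. On $\Omega_k$, exploration pulls in $S_k$ cost nothing, by Lemma \ref{design}(a). Exploration pulls outside $S_k$ contribute at most
\[
Kr_n\big(1/k+k^2M_{k+1}P(\text{alarm in round }n)\big)=o(r_n),
\]
by Lemma \ref{alarm}.

It remains to consider check pulls on $\Omega_k$. Only cells contained in $S_k^c$ can meet $W$. So, by Lemma \ref{design}(b),
\[
\int_W\Delta_f\,d\eta_k'\le(1+\delta_k)\Big(\int_{S_k^c}\Delta_{\tilde f_k}\,d\eta_k+12k\delta_k\Big)\le C_\tau(f)+o(1),
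\]
with a nonrandom $o(1)$. Lemma \ref{delays} and $\kappa_n\le k\le\log n$ give $\E\kappa_n\to\kappa$. Altogether, round $n$ contributes at most $(\kappa C_\tau(f)+o(1))r_n$. Since $\Psi(n)\to\infty$, summing over the rounds completes the proof.
\end{proof}

\subsection{A probability bound for the histogram method}

The next lemma is a variant of the histogram bounds of \citet{yangzhu} and \citet{aryayang}.

\begin{lemma}\label{histogram}
Consider any rule, a partition into $M$ cubes, a time $n$, and $0<\delta\le1$.
\begin{enumerate}[(a)]
\item Let $N$ be the number of rewards from a given cell reported by time $n$, and let $\bar\epsilon$ be the average of their errors $Y_j-f(Z_j)$. Then $P(|\bar\epsilon|>\delta,\ N\ge m)\le2e^{-c\delta^2m}$ for $m>0$.
\item Suppose that in round $j$ every arm has probability at least $\pi_j$, given the past and $X_j$, where $\pi_j$ is nonrandom. Put $v=\sum_j\pi_jF_j(n)$. If $f$ varies by at most $w$ on each cell, then
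\[
P(\|\hat f_n-f\|_\infty>w+\delta)\le3\ell Me^{-c\delta^2v/M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K\ge1$ in \eqref{family}. For $|s|\le1$, $\exp(sN\bar\epsilon-Ks^2N)$ is the value at time $n$ of a supermartingale in arrival order that starts at 1. Markov's inequality with $s=\pm\delta/(2K)$ gives (a). For (b), Lemma \ref{bernoulli}, applied in allocation order, shows that a cell has more than $\underline cv/(2M)$ reported rewards, except with probability $e^{-\underline cv/(8M)}$. Apply (a) and sum over the $\ell M$ cells.
\end{proof}

\subsection{An inequality for Bernoulli trials}

We have used the following standard bound.

\begin{lemma}\label{bernoulli}
Let $\xi_1,\dots,\xi_n$ be adapted indicators whose conditional means are at least the nonrandom numbers $\beta_1,\dots,\beta_n\geq0$. With $\beta=\sum_j\beta_j$, we have $P(\sum_j\xi_j\le\beta/2)\le e^{-\beta/8}$.
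\end{lemma}

\begin{proof}
Successive conditioning gives $\E\,2^{-\sum_j\xi_j}\le\prod_j(1-\beta_j/2)\le e^{-\beta/2}$. By Markov's inequality, the probability is at most $2^{\beta/2}e^{-\beta/2}\le e^{-\beta/8}$.
\end{proof}

\end{document}
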